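# Wavelet Estimation for the Derivative of a Density when Censoring Is Detected Only at Scheduled Visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that deaths are timed exactly, while the loss of a subject is discovered only at one of $K$ visits shared by all $n$ subjects. We find the order of the minimax $L_2$ risk for the $d$th derivative of the lifetime density, on an interval inside the follow-up period, over Besov balls with $p\ge2$ and smoothness $s>\max(1,d)$. If the censoring distribution has Hölder smoothness $1\le\beta<s$, the best fixed schedule gives
$$n^{-\frac{2(s-d)}{2s+1}}+(nK)^{-\frac{2(s-d)}{2s+1+s/\beta}}+K^{-2(s-d)} .$$
If the schedule may be drawn at random, once for the whole study, the middle term becomes $(Kn^{2\beta/(2\beta+1)})^{-2(s-d)/(2s+1)}$. The rate for $\beta=1$ then holds without any smoothness of the censoring distribution. Hence order $n^{1/3}$ random visit times are necessary and sufficient for the complete-data rate under arbitrary independent censoring, whereas a fixed schedule needs at least order $n^{s/(2s+1)}$.

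*Key words and phrases:* Besov space, coarsened censoring times, derivative of a density, minimax rate, randomized design, wavelets.

## 1 Introduction

In many follow-up studies the two ways of leaving observation are recorded with very different precision. A death, or the failure of a machine, is reported when it happens. A subject who moves away, or a machine that is retired, is found to be missing only at the next scheduled check.

Let $X_1,\dots,X_n$ be i.i.d. lifetimes with density $f$ and survival function $S$. Let $Y_1,\dots,Y_n$ be i.i.d. censoring times with distribution $G$, independent of the lifetimes, and put
$$Z_i=X_i\wedge Y_i,\qquad \delta_i=I(X_i\le Y_i).$$
Chaubey, Doosti, Shirazi and Prakasa Rao (2010) estimate $f^{(d)}$ below a fixed time $T$ by a linear wavelet series with coefficients
$$\frac{(-1)^d}{n}\sum_{i=1}^n\frac{\delta_iI(Z_i\le T)\,\phi_{jk}^{(d)}(Z_i)}{1-\hat G(Z_i^-)},\tag{1.1}$$
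where $\phi$ is a scaling function and $\hat G$ is the Kaplan–Meier estimator of $G$. Their rate, $n^{-2(s-d)/(2s+1)}$, is the complete-data rate. In (1.1) the death times are fed into a rapidly oscillating function. The censored times enter only through $\hat G$, whose error does not affect the rate. This suggests our question: *how precisely must the censoring times be known?*

We take $T=1$ and call a set $\mathcal T\subset[0,1]$ of at most $K$ points a *schedule*. For subject $i$ we observe only
$$\delta_i,\qquad \delta_iZ_i,\qquad \{I(Z_i\ge t):t\in\mathcal T\}.\tag{1.2}$$
Deaths show how the product of the hazard rate and the probability of being at risk varies in time. The two factors can be separated only at the visits.

Wavelet estimation with exact censoring times is treated by Antoniadis *et al.* (1999) and Li (2003, 2007), and for derivatives also by Shirazi *et al.* (2012). Grouped withdrawals are a classical concern: Breslow and Crowley (1974) showed that the actuarial estimator is generally inconsistent. Hu *et al.* (1998) and Hoshino *et al.* (2026) handle missing censoring times by means of other information on $G$. Tai *et al.* (2026) study the sensitivity of data reconstructed from published curves to the placement of censoring within intervals. Transitions governed by the size of a common grid occur for current status data, also at $n^{1/3}$ (Tang *et al.*, 2012), and for functional data (Cai and Yuan, 2011). We know of no minimax result for the observations (1.2).

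We obtain matching upper and lower bounds for all $n$ and $K$. For fixed schedules they hold when $G$ has Hölder smoothness $1\le\beta<s$. For random schedules they also cover nonsmooth $G$. The gain from randomization parallels that of Monte Carlo over deterministic quadrature, from which we borrow stratification, control variates and the idea of averaging over a prior that ignores the nodes (Haber, 1966; Novak, 1988). Sampling the time at risk is familiar from Hanley and Miettinen (2009).

Section 2 introduces the function classes and the estimators. Section 3 states the results, and Section 4 proves them.

## 2 Preliminaries

Fix an integer $d\ge0$ and numbers $s>\max(1,d)$, $2\le p\le\infty$, $1\le q\le\infty$, $M,L>0$ and $0<\kappa<1$. Function norms refer to $[0,1]$. Constants $c,C>0$, and those implied by $\asymp$, never depend on $n$, $K$, $f$, $G$ or the schedule. Write
$$\bar G(t)=P(Y_1\ge t),\qquad \bar H=S\bar G,\qquad \lambda=f/S,\qquad u=f\bar G=\lambda\bar H .$$
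Thus $\lambda$ is the hazard rate and $u$ is the subdensity of the observed deaths.

Take an integer $r>s$. Let $\{\psi_{jk}:j\ge j_0\}$ be the orthonormal basis of $L_2[0,1]$ of Cohen *et al.* (1993), built from a Daubechies wavelet of class $C^r$, with the scaling functions counted in level $j_0$. At level $j$ the supports have length $O(2^{-j})$ and bounded overlap, and $|\psi_{jk}^{(l)}|\le C2^{j(l+1/2)}$ for $l\le r$. For a function $\varphi$ with coefficients $\varphi_{jk}$,
$$\|\varphi\|_{B^s_{p,q}}=\Big\|\big(2^{j(s+1/2-1/p)}\|\varphi_{j\cdot}\|_{l_p}\big)_j\Big\|_{l_q},\qquad \|\varphi\|_{H^d}^2\asymp\sum_{j,k}2^{2jd}\varphi_{jk}^2,$$
where $H^d$ is the Sobolev space. The Hölder space $C^\beta$ is defined so that $\beta=1$ means Lipschitz. We use the standard embeddings and the fact that $B^\alpha_{2,\infty}$ and $H^\alpha$ are Banach algebras for $\alpha>1/2$ (Runst and Sickel, 1996, Chapter 4).

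Our classes are
$$\mathcal F=\{f:\|f\|_{B^s_{p,q}}\le M,\ S(1)\ge\kappa\},\qquad \mathcal G_0=\{G:\bar G(1)\ge\kappa\},$$
$$\mathcal G_\beta=\{G\in\mathcal G_0:\|1-\bar G\|_{C^\beta}\le L\},\qquad 1\le\beta<s .$$
For $f\in\mathcal F$, both $S$ and $1/S$ are bounded in $H^{\lceil s\rceil}\subset B^s_{2,\infty}$. Hence there is a constant $R$ with
$$\|\lambda\|_{B^s_{2,\infty}}+\|\lambda\|_{H^d}+\|\lambda\|_\infty\le R.\tag{2.1}$$

The minimax risk for fixed schedules is
$$\mathcal R^{\rm fix}_{n,K}(\mathcal G)=\inf_{\mathcal T}\ \inf_{\hat g}\ \sup_{f\in\mathcal F,\,G\in\mathcal G}\mathbf E\|\hat g-f^{(d)}\|_2^2,$$
where $\hat g$ is based on (1.2). In $\mathcal R^{\rm ran}_{n,K}(\mathcal G)$ the first infimum is over probability laws for $\mathcal T$. The schedule is then drawn independently of the sample, shared by all subjects and known to the estimator, and the expectation includes this draw.

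We now construct the estimators. The bandwidth $h$ is
$$h_F=\max\{n^{-\frac1{2s+1}},\ (nK)^{-\frac1{2s+1+s/\beta}},\ K^{-1}\}\quad\text{or}\quad h_R=\max\{n^{-\frac1{2s+1}},\ (Kn^{\frac{2\beta}{2\beta+1}})^{-\frac1{2s+1}},\ K^{-1}\},$$
for the fixed and the random schedule respectively. For $\mathcal G_0$ we take $\beta=1$ in $h_R$.

Let $\Delta=1/K$ and $I_k=[(k-1)\Delta,k\Delta)$. Place one visit $t_k$ in each cell $I_k$. In the fixed schedule $t_k$ is the left endpoint. In the random schedule the $t_k$ are independent and uniform in their cells. Put
$$Q\varphi=\Delta\sum_{k=1}^K\varphi(t_k).$$
Group consecutive cells into blocks $B$ of between $\ell$ and $2\ell$ cells, where $\ell=\ell_0\lceil Kh\rceil$, so that $|B|\asymp h$. (If $\ell>K$, then $h\ge c$ and the estimator zero has risk of order $h^{2(s-d)}$. We disregard this case.) With $y=(x-\inf B)/|B|$, define
$$P_B(x)=(1,y,\dots,y^{r-1})^\top I(x\in B),$$
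$$A_B=|B|^{-1}Q(P_BP_B^\top\bar H),\qquad v_B=|B|^{-1}Q(P_Bu).$$
The matrix $|B|^{-1}Q(P_BP_B^\top)$ is a Riemann sum within $C/\ell$ of the Hilbert matrix, and $\bar H\ge\kappa^2$. We can therefore fix $\ell_0$ and $c_0>0$ such that the eigenvalues of $A_B$ are always at least $2c_0$.

Draw $V_1,\dots,V_n$ independently and uniformly from $\mathcal T$, and estimate $A_B$ by
$$\hat A_B=\frac1{n|B|}\sum_{i=1}^nI(Z_i\ge V_i)\,P_B(V_i)P_B(V_i)^\top.\tag{2.2}$$

For the fixed schedule, take a bounded kernel $W$ supported in $[0,1)$, with $\int W=1$ and $\int x^lW(x)\,dx=0$ for $1\le l<r$. With $b=\min(\Delta,h^{s/\beta})$, let
$$\hat v_B=|B|^{-1}Q(P_B\tilde u),\qquad \tilde u(t)=\frac1{nb}\sum_{i=1}^n\delta_iW\Big(\frac{Z_i-t}b\Big).\tag{2.3}$$

For the random schedule, let $\hat u$ be the wavelet estimator of $u$ in Lemma 4.3, which uses the death times only, and let
$$\hat v_B=|B|^{-1}\Big\{\frac1n\sum_{i=1}^n\delta_iP_B(Z_i)+Q(P_B\hat u)-\int P_B\hat u\Big\}.\tag{2.4}$$

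In both cases set $\hat\theta_B=\hat A_B^{-1}\hat v_B$ if the eigenvalues of $\hat A_B$ are at least $c_0$, and $\hat\theta_B=0$ otherwise. Put $\tilde\lambda=\sum_B\hat\theta_B^\top P_B$. Let $\hat\lambda$ be the projection of $\tilde\lambda$ on the wavelet levels $j\le J$, where $2^{-J}\asymp h$, and replace it by zero if its $H^d$ norm exceeds $2R$. Our estimator is the $d$th derivative of
$$\hat f(x)=\hat\lambda(x)\exp\Big(-\int_0^x\hat\lambda\Big).\tag{2.5}$$

## 3 Main Results

The assumptions of Section 2 are in force, in particular $p\ge2$ and $s>\max(1,d)$. Both theorems hold for all $n,K\ge1$.

**Theorem 3.1.** *Let $1\le\beta<s$. Then*
$$\mathcal R^{\rm fix}_{n,K}(\mathcal G_\beta)\asymp n^{-\frac{2(s-d)}{2s+1}}+(nK)^{-\frac{2(s-d)}{2s+1+s/\beta}}+K^{-2(s-d)}.$$
*This order is attained by equally spaced visits and the estimator (2.5) based on (2.3).*

**Theorem 3.2.** *Let $1\le\beta<s$. Then*
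$$\mathcal R^{\rm ran}_{n,K}(\mathcal G_\beta)\asymp n^{-\frac{2(s-d)}{2s+1}}+\big(Kn^{\frac{2\beta}{2\beta+1}}\big)^{-\frac{2(s-d)}{2s+1}}+K^{-2(s-d)}.$$
*Without any smoothness of $G$,*
$$\mathcal R^{\rm ran}_{n,K}(\mathcal G_0)\asymp n^{-\frac{2(s-d)}{2s+1}}+\big(Kn^{2/3}\big)^{-\frac{2(s-d)}{2s+1}}+K^{-2(s-d)}.$$
*These orders are attained by one uniform visit in each cell and the estimator (2.5) based on (2.4).*

Comparing the terms gives the smallest order of $K$ that preserves the complete-data rate. The lower left entry follows from $\mathcal G_1\subset\mathcal G_0$.

| Censoring class | Fixed schedule | Random schedule |
|---|---|---|
| $\mathcal G_\beta$, $1\le\beta<s$ | $n^{s/(\beta(2s+1))}$ | $n^{1/(2\beta+1)}$ |
| $\mathcal G_0$ | at least $n^{s/(2s+1)}$ | $n^{1/3}$ |

The random thresholds are smaller by a power of $n$, and they do not depend on $s$ or $d$.

**Remark 3.1.** The lower bounds allow every subject to attend every visit. The estimators use just one indicator $I(Z_i\ge V_i)$ for each censored subject. So the rate depends on the number of distinct visit times in the study, and a single examination per subject is enough.

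**Remark 3.2.** When the middle term of Theorem 3.1 strictly dominates, $b/\Delta\to0$. The rate-optimal estimator then uses a vanishing fraction of the death times, namely those just after a visit.

**Remark 3.3.** The exponent $2/3$ is that of estimating the function $u$, of bounded variation, by thresholding. A linear Haar projection guarantees only the risk $n^{-1/2}$ for $u$, and with it our argument would require $K$ of order $n^{1/2}$.

We do not treat $p<2$, $\beta\ge s$, adaptation to unknown $s$, or schedules that depend on the data. For fixed schedules and $\mathcal G_0$ we claim only the lower bound inherited from $\mathcal G_1$.

## 4 Proofs

The first three lemmas serve the upper bounds. The fourth provides one family of alternatives for all the lower bounds.

**Lemma 4.1.** *Let $f\in\mathcal F$.*

(a) *There are vectors $\theta_B$ with $|\theta_B|\le C$ such that the errors $e_B=\sup_B|\lambda-\theta_B^\top P_B|$ satisfy $\sum_B|B|e_B^2\le Ch^{2s}$.*

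(b) *For $G\in\mathcal G_\beta$ and the fixed schedule,*
$$\Delta\sum_k|\mathbf E\tilde u(t_k)-u(t_k)|^2\le C(b^{2\beta}+\Delta^{2s}).$$

**Proof.** Let $\varphi$ be bounded in $B^s_{2,\infty}$, and write $\varphi=\sum_j\varphi_j$ by levels. For an interval $I$, let $c_j(I)$ be $2^{j/2}$ times the largest $|\varphi_{jk}|$ among the wavelets whose support meets $I$. Then $|\varphi_j^{(l)}|\le C2^{jl}c_j(I)$ on $I$ for $l\le r$. In a partition into intervals of length $\asymp w$, each support meets at most $C(1+2^{-j}/w)$ intervals. Hence
$$\Big(\sum_I|I|c_j(I)^2\Big)^{1/2}\le C(1+2^jw)^{1/2}2^{-js}.\tag{4.1}$$

For (a), take $\varphi=\lambda$. On $B$, replace $\varphi_j$ by a Taylor polynomial of degree $r-1$ if $2^jh\le1$, and by zero otherwise. This gives
$$e_B\le C\sum_j\min\{1,(2^jh)^r\}\,c_j(B).$$
Minkowski's inequality, (4.1) and $1/2<s<r$ yield the bound on the sum. In particular $e_B\le C$, so the polynomials and their coefficients are bounded.

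For (b), take $\varphi=f$. The $C^\beta$ norm of $\varphi_j\bar G$ on $I_k$ is at most $C2^{j\beta}c_j(I_k)$. The moment conditions on $W$ give
$$|\mathbf E\tilde u(t_k)-u(t_k)|\le C\sum_j\min\{1,(2^jb)^\beta\}\,c_j(I_k).$$
Apply Minkowski's inequality and (4.1) with $w=\Delta$. The levels with $2^j\Delta\le1$ contribute at most $Cb^\beta$, because $\beta<s$. The others contribute at most $C\Delta^s$. □

**Lemma 4.2.** *Let $f\in\mathcal F$ and $G\in\mathcal G_0$. For either schedule, if*
$$\sum_B|B|\,\mathbf E|\hat v_B-v_B|^2\le Ch^{2s},\tag{4.2}$$
*then $\mathbf E\|\hat f^{(d)}-f^{(d)}\|_2^2\le Ch^{2(s-d)}$.*

**Proof.** Given the schedule, $\hat A_B$ is unbiased for $A_B$, and $P(V_i\in B)=|B|$. So each entry of $\hat A_B$ has conditional variance at most $1/(n|B|)\le Ch^{2s}$. Since $u=\lambda\bar H$,
$$|v_B-A_B\theta_B|=|B|^{-1}\big|Q\{P_B(\lambda-\theta_B^\top P_B)\bar H\}\big|\le Ce_B .$$
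If the eigenvalues of $\hat A_B$ are at least $c_0$, then
$$\hat\theta_B-\theta_B=\hat A_B^{-1}\{(\hat v_B-v_B)-(\hat A_B-A_B)\theta_B+(v_B-A_B\theta_B)\}.$$
Otherwise $\|\hat A_B-A_B\|\ge c_0$ and $|\hat\theta_B-\theta_B|=|\theta_B|\le C$. In both cases
$$\sup_B|\tilde\lambda-\lambda|\le C\big(|\hat v_B-v_B|+\|\hat A_B-A_B\|+e_B\big).$$
Lemma 4.1(a) and (4.2) now give $\mathbf E\|\tilde\lambda-\lambda\|_2^2\le Ch^{2s}$.

By (2.1), the replacement of the projection by zero cannot increase its $H^d$ error. Therefore
$$\mathbf E\|\hat\lambda-\lambda\|_{H^d}^2\le C2^{2Jd}h^{2s}+C2^{-2J(s-d)}\le Ch^{2(s-d)}.$$
Since $H^{d+1}$ is a Banach algebra, the map $\lambda\mapsto\exp(-\int_0^\cdot\lambda)$ is Lipschitz from bounded subsets of $H^d$ into $H^{d+1}$. As $f^{(d)}=-S^{(d+1)}$, the claim follows. □

The next lemma is standard in substance; see Donoho *et al.* (1996) and, for level-dependent thresholds, Delyon and Juditsky (1996).

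**Lemma 4.3.** *Uniformly over $f\in\mathcal F$, the function $u$ can be estimated from the death times with $\mathbf E\|\hat u-u\|_2^2\le Cn^{-2\beta/(2\beta+1)}$ over $\mathcal G_\beta$, and with $\mathbf E\|\hat u-u\|_2^2\le Cn^{-2/3}$ over $\mathcal G_0$.*

**Proof.** The empirical coefficients $\hat u_{jk}=n^{-1}\sum_i\delta_iI(Z_i\le1)\psi_{jk}(Z_i)$ are unbiased and have variance at most $C/n$. Over $\mathcal G_\beta$, the product $u=f\bar G$ is bounded in $B^\beta_{2,\infty}$. Keeping the levels $j\le j_1$ gives risk at most $C(2^{j_1}/n+2^{-2j_1\beta})$. Take $2^{j_1}\asymp n^{1/(2\beta+1)}$.

Over $\mathcal G_0$, the supremum and total variation of $u$ are bounded, because $f$ is bounded in $H^1$ and $\bar G$ is monotone. Use the Haar basis. Then
$$\sum_k|u_{jk}|\le C2^{-j/2},\qquad \sum_ku_{jk}^2\le C2^{-j}.$$
Let $2^{j_1}\asymp n^{1/3}$. Keep the levels $j\le j_1$ and discard the levels $j>2j_1$. These two groups contribute $O(n^{-2/3})$ to the risk. In between, apply soft thresholding at $\tau_j=n^{-1/2}2^{(j-j_1)/3}$.

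With $\xi=\hat u_{jk}-u_{jk}$, the error of a thresholded coefficient is at most
$$\min(|u_{jk}|,2\tau_j)+(|\xi|-\tau_j)_+ .$$
Rosenthal's inequality gives $\mathbf E\xi^6\le C(n^{-3}+n^{-5}2^{2j})\le Cn^{-3}$. So level $j$ contributes at most
$$C\tau_j2^{-j/2}+C2^j\tau_j^{-4}n^{-3}\le Cn^{-2/3}2^{-(j-j_1)/6}.$$
Summing over $j$ completes the proof. □

We turn to the alternatives. From here on, $h$ and $b$ denote their scales, with $h=2^{-j}$ sufficiently small and $0<b\le h$. Put
$$\sigma=b^\beta h^{-s}.$$
Let $S_0(t)=\bar G_0(t)=e^{-at}$, $f_0=aS_0$, $\bar H_0=S_0\bar G_0$ and $u_0=a\bar H_0$. Choose $a>0$ so small that $e^{-a}\ge\kappa$, $\|f_0\|_{B^s_{p,q}}\le M/2$ and $\|1-\bar G_0\|_{C^\beta}\le L/2$.

Take $m\asymp1/h$ interior wavelets $\psi_{jk_i}$, supported in disjoint intervals $J_i\subset(0,1)$ of length $\asymp h$. For a small constant $\varepsilon>0$ and $\omega\in\{0,1\}^m$, put
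$$w_i=\varepsilon h^{s+1/2}\psi_{jk_i},\qquad f_\omega=f_0+\sum_i\omega_iw_i .$$
The perturbation has Besov norm at most $C\varepsilon$, and $\int w_i=0$. So $f_\omega\in\mathcal F$ for small $\varepsilon$, and its survival function $S_\omega$ equals $S_0$ outside the $J_i$. Its hazard rate is $\lambda_\omega=a\exp(\sum_i\omega_ig_i)$, where
$$g_i=\log\Big(1+\frac{w_i}{f_0}\Big)-\log\Big(1-\frac1{S_0}\int_0^\cdot w_i\Big).$$
The function $g_i$ is supported in $J_i$, and $|g_i^{(k)}|\le C\varepsilon h^{s-k}$ for $k\le r$.

Let $\chi_l(t)=\chi(t/b-l)$, $l\in\mathbb Z$, be a smooth nonnegative partition of unity with $\chi$ supported in $(-1,1)$. Let $\zeta=(\zeta_{il})$ have entries in $[-\sigma,\sigma]$, indexed by the pairs for which the support of $\chi_l$ meets $J_i$. Define
$$\bar H_{\omega,\zeta}=\bar H_0\exp\Big\{\sum_ig_i\Big(\sum_l\zeta_{il}\chi_l-\omega_i\Big)\Big\},\qquad \bar G_{\omega,\zeta}=\bar H_{\omega,\zeta}/S_\omega.\tag{4.3}$$
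The subdensity of deaths is then
$$u_\zeta=\lambda_\omega\bar H_{\omega,\zeta}=u_0\exp\Big\{\sum_ig_i\sum_l\zeta_{il}\chi_l\Big\},\tag{4.4}$$
which does not involve $\omega$.

For a schedule $\mathcal T$, let $P_{\omega,\zeta}$ be the law of the $n$ records (1.2), and set
$$\mathcal L_i=\{l:\chi_l(t)\ne0\text{ for some }t\in\mathcal T\cap J_i\},\qquad N_i=|\mathcal L_i|.$$
Call $i$ *good* if $J_i$ contains at most $2K/m$ visits. At least $m/2$ indices are good. There is a constant $C_1$ such that, for good $i$,
$$N_i\le C_1\min(Kh,\,h/b).\tag{4.5}$$
In particular $N_i=0$ if $C_1Kh<1$.

**Lemma 4.4.** *For a sufficiently small fixed $\varepsilon$ the following hold.*

(a) *Formula (4.3) defines a censoring distribution in $\mathcal G_\beta$.*

(b) *Let $\omega_i=0$. Obtain $(\omega^*,\zeta^*)$ from $(\omega,\zeta)$ by setting $\omega_i^*=1$ and adding $1$ to $\zeta_{il}$ for $l\in\mathcal L_i$. If the entries of both arrays lie in $[-\sigma,\sigma]$, then*
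$${\rm TV}(P_{\omega,\zeta},P_{\omega^*,\zeta^*})\le C(nh^{2s}bN_i)^{1/2}.$$

(c) *Put a prior on $(\omega,\zeta)$ with $\omega$ uniform, and let $\bar P_\omega$ be the law of the records given $\omega$. Suppose that ${\rm TV}(\bar P_\omega,\bar P_{\omega^*})\le1/2$ whenever $\omega$ and $\omega^*$ differ in just one coordinate, which is good. Then every estimator of $f^{(d)}$ has Bayes risk at least $ch^{2(s-d)}$.*

**Proof.** (a) For $k\le\lceil\beta\rceil$, the $k$th derivative of $\sum_ig_i\sum_l\zeta_{il}\chi_l$ is bounded by
$$C\varepsilon h^s\sigma b^{-k}=C\varepsilon b^{\beta-k}.$$
The $k$th derivatives of $\sum_i\omega_ig_i$ and $\log(S_\omega/S_0)$ are bounded by $C\varepsilon h^{\beta-k}$. Interpolating between consecutive derivatives, we get
$$\|\log(\bar G_{\omega,\zeta}/\bar G_0)\|_{C^\beta}\le C\varepsilon .$$
Since $\beta\ge1$, for small $\varepsilon$ we have $-(\log\bar G_{\omega,\zeta})'\ge a/2$ and $\|\bar G_{\omega,\zeta}-\bar G_0\|_{C^\beta}\le L/2$. Also $\bar G_{\omega,\zeta}=\bar G_0$ at $0$ and on $[1,\infty)$. This proves (a), and shows that deaths and losses both have subdensities bounded below on $[0,1]$.

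(b) Add visits at $0$ and $1$, which cannot decrease the total variation distance. We have $\sum_{l\in\mathcal L_i}\chi_l=1$ on $\mathcal T\cap J_i$. So the two functions $\bar H$ in (4.3) agree at every visit, and on $[1,\infty)$.

By (4.4), $D=u_{\zeta^*}-u_\zeta$ is bounded by $Ch^s$ and vanishes outside a subset of $[0,1]$ of length $2bN_i$. The probability of a loss in an interval $I=[t,t')$ between consecutive visits is
$$\bar H(t)-\bar H(t')-\int_Iu .$$
It is at least $c|I|$, and it changes by $-\int_ID$. The probability of a loss in $[1,\infty)$ is unchanged. The $\chi^2$ divergence for one record is therefore at most
$$C\int D^2+C\sum_I|I|^{-1}\Big(\int_ID\Big)^2\le C\int D^2\le Ch^{2s}bN_i .$$
The Kullback–Leibler divergence for $n$ records is at most $n$ times this, and Pinsker's inequality gives (b).

(c) This is Assouad's argument (Tsybakov, 2009, Section 2.7.2). On $J_i$ the target depends only on $\omega_i$. Its two values are at squared distance $\|w_i^{(d)}\|_2^2\asymp h^{2(s-d)+1}$. For good $i$, the two-point bound shows that the Bayes risk on $J_i$ is at least $\|w_i^{(d)}\|_2^2/16$. There are at least $c/h$ good indices. □

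**Proof of Theorem 3.1.** The asserted rate is of order $h_F^{2(s-d)}$.

*Upper bound.* Here $h=h_F$ and $b=\min(\Delta,h^{s/\beta})$. The windows $[t_k,t_k+b)$ are disjoint. So each subject's term in the average $\hat v_B$ is bounded by $C\Delta/(b|B|)$, and is nonzero with probability at most $Cb|B|/\Delta$. Each coordinate of $\hat v_B$ thus has variance at most $C\Delta/(nbh)$. By the Cauchy–Schwarz inequality and Lemma 4.1(b),
$$\sum_B|B|\,\mathbf E|\hat v_B-v_B|^2\le C\Big(\frac\Delta{nbh}+b^{2\beta}+\Delta^{2s}\Big).$$
The definition of $h_F$ gives
$$\frac\Delta{nbh}=\max\Big(\frac1{nh},\frac1{nKh^{1+s/\beta}}\Big)\le h^{2s},\qquad b^{2\beta}\le h^{2s},\qquad \Delta\le h.$$
Hence (4.2) holds and Lemma 4.2 applies.

*Lower bound.* Fix any schedule. Let $h=\eta h_F$ be dyadic, where $\eta\in(\eta_0/2,\eta_0]$ and $\eta_0$ is a small constant. Take $b=h^{s/\beta}$, so that $b\le h$ and $\sigma=1$. Put
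$$\zeta_{il}=\omega_iI(l\in\mathcal L_i).$$
Changing $\omega_i$ from $0$ to $1$ is then the operation in Lemma 4.4(b).

Let $i$ be good. If $h_F=1/K$, then $N_i=0$ once $C_1\eta_0<1$. Otherwise $h_F$ equals one of the first two terms in its definition, and (4.5) gives
$$nh^{2s}bN_i\le C_1nh^{2s+1}\min(Kh^{s/\beta},1)\le C_1\eta^{2s+1}.$$
For small $\eta_0$ the total variation distances are at most $1/2$. Lemma 4.4(c) gives the lower bound $ch_F^{2(s-d)}$, uniformly over schedules. □

**Proof of Theorem 3.2.** The asserted rates are of order $h_R^{2(s-d)}$, with $\beta=1$ for $\mathcal G_0$.

*Upper bounds.* Here $h=h_R$. By (2.4),
$$|B|(\hat v_B-v_B)=\Big[\frac1n\sum_i\delta_iP_B(Z_i)-\int P_Bu\Big]+\Big[Q\{P_B(\hat u-u)\}-\int P_B(\hat u-u)\Big].$$
The first bracket has second moment at most $C|B|/n$. The estimator $\hat u$ is independent of the schedule. Given the sample, the second bracket is therefore a sum of independent centred terms, one for each cell. Its conditional second moment is at most $C\Delta\int_B(\hat u-u)^2$. Summing over the blocks and using Lemma 4.3,
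$$\sum_B|B|\,\mathbf E|\hat v_B-v_B|^2\le\frac Ch\Big(\frac1n+\frac{\mathbf E\|\hat u-u\|_2^2}K\Big)\le\frac Ch\Big(\frac1n+\frac1{Kn^{2\beta/(2\beta+1)}}\Big)\le Ch^{2s}.$$
Lemma 4.2 gives both upper bounds.

*Lower bounds.* Since $\mathcal G_1\subset\mathcal G_0$, it suffices to treat $\mathcal G_\beta$. The prior must now be chosen without reference to the schedule.

Put $b_n=n^{-1/(2\beta+1)}$, and note that $b_n\le h_R$. Let $h=\eta h_R$ be dyadic with $\eta\in(\eta_0/2,\eta_0]$, and let $b=\eta b_n\le h$. Take $\omega$ uniform. Independently of $\omega$, let the variables $\zeta_{il}/\sigma$ be i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$.

Fix a schedule and a good index $i$. Let $z$ be the array with ones at the positions $(i,l)$, $l\in\mathcal L_i$, and zeros elsewhere. The square root of the above density, extended by zero, is absolutely continuous and its derivative has squared $L_2$ norm $\pi^2/4$. By subadditivity of the squared Hellinger distance over coordinates, the laws of $\zeta$ and $\zeta+z$ are within total variation distance $\pi\sqrt{N_i}/(2\sigma)$.

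We can thus couple two copies $\zeta,\zeta^*$ of the random array so that $\zeta^*=\zeta+z$ outside an event of at most this probability. Where equality holds, Lemma 4.4(b) applies. Moreover $nb^{2\beta+1}\le1$, so $nh^{2s}b\le\sigma^{-2}$. For $\omega,\omega^*$ differing only at $i$, it follows that
$${\rm TV}(\bar P_\omega,\bar P_{\omega^*})\le\frac{\pi\sqrt{N_i}}{2\sigma}+C(nh^{2s}bN_i)^{1/2}\le\frac{C\sqrt{N_i}}\sigma.\tag{4.6}$$

If $h_R=1/K$, then $N_i=0$ once $C_1\eta_0<1$. Otherwise $h_R^{2s+1}=b_n^{2\beta}\max(b_n,1/K)$, and (4.5) gives
$$\frac{N_i}{\sigma^2}\le C_1h^{2s+1}b^{-2\beta}\min(K,1/b)\le C_1\eta^{2(s-\beta)}.$$
As $\beta<s$, the bound (4.6) is at most $1/2$ for small $\eta_0$. By Lemma 4.4(c), the Bayes risk is at least $ch_R^{2(s-d)}$ for every schedule. The prior is the same for all schedules, so this bound can be integrated against any law of $\mathcal T$. □

## References

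- Antoniadis, A., Grégoire, G., and Nason, G. (1999), Density and hazard rate estimation for right-censored data by using wavelet methods. *J. Roy. Statist. Soc. B*, **61**, 63–84.
- Breslow, N. and Crowley, J. (1974), A large sample study of the life table and product limit estimates under random censorship. *Ann. Statist.*, **2**, 437–453.
- Cai, T. T. and Yuan, M. (2011), Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.*, **39**, 2330–2355.
- Chaubey, Y. P., Doosti, H., Shirazi, E., and Prakasa Rao, B. L. S. (2010), Linear wavelet-based estimation for derivative of a density under random censorship. *J. Iranian Statist. Soc.*, **9**, 41–51.
- Cohen, A., Daubechies, I., and Vial, P. (1993), Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.*, **1**, 54–81.
- Delyon, B. and Juditsky, A. (1996), On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.*, **3**, 215–228.
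- Donoho, D. L., Johnstone, I. M., Kerkyacharian, G., and Picard, D. (1996), Density estimation by wavelet thresholding. *Ann. Statist.*, **24**, 508–539.
- Haber, S. (1966), A modified Monte-Carlo quadrature. *Math. Comp.*, **20**, 361–368.
- Hanley, J. A. and Miettinen, O. S. (2009), Fitting smooth-in-time prognostic risk functions via logistic regression. *Int. J. Biostat.*, **5**, Article 3.
- Hoshino, T., Otsu, T., and Toyabe, T. (2026), Survival analysis with nonrandomly missing censoring times. arXiv:2612.11229.
- Hu, X. J., Lawless, J. F., and Suzuki, K. (1998), Nonparametric estimation of a lifetime distribution when censoring times are missing. *Technometrics*, **40**, 3–13.
- Li, L. (2003), Non-linear wavelet-based density estimators under random censorship. *J. Statist. Plann. Inference*, **117**, 35–58.
- Li, L. (2007), On the minimax optimality of wavelet estimators with censored data. *J. Statist. Plann. Inference*, **137**, 1138–1150.
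- Novak, E. (1988), *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics 1349. Berlin: Springer.
- Runst, T. and Sickel, W. (1996), *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations*. Berlin: de Gruyter.
- Shirazi, E., Chaubey, Y. P., Doosti, H., and Nirumand, H. A. (2012), Wavelet based estimation for the derivative of a density by block thresholding under random censorship. *J. Korean Statist. Soc.*, **41**, 199–211.
- Tai, Y.-C., Wang, W., and Wells, M. T. (2026), Pseudo-IPD reconstruction from published Kaplan–Meier curves under unidentified within-interval censoring. arXiv:2611.34326.
- Tang, R., Banerjee, M., and Kosorok, M. R. (2012), Likelihood based inference for current status data on a grid: a boundary phenomenon and an adaptive inference procedure. *Ann. Statist.*, **40**, 45–72.
- Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*. New York: Springer.
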